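# An inexact proximal stochastic gradient method that queries every component at its optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We minimize an average of $n$ convex components plus a convex term whose proximal subproblems can only be solved approximately. We propose an accelerated variance reduced method in which every component has its own epoch length and its own query point. Suppose the $i$-th component is $L_i$-smooth and a minimizer lies within distance $R$ of the starting point. An $\varepsilon$-solution is then found with $\mathcal O(\sqrt{L_iR^2/(n\varepsilon)})$ gradients of that component, plus a doubly logarithmic term. Apart from this term, the bound is optimal for all $i$ simultaneously. The number of subproblems is also optimal, and their tolerance can stay fixed within a squared logarithm of $\varepsilon$. Optimal gradient bounds for each component are obtained in the strongly convex case as well. For components with arbitrary moduli of smoothness and individual query budgets of at least doubly logarithmic size, we determine the minimax error up to an absolute constant.

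**Keywords** Convex composite optimization · Variance reduction · Inexact methods · Heterogeneous smoothness · Complexity bound

**Mathematics Subject Classification** 90C25 · 90C60 · 65K10

## 1 Introduction

This paper concerns the problem

$$\min_{w\in\mathbb R^d}\ P(w):=f(w)+h(w),\tag{1.1}$$

where $h$ is proper, closed and convex, and

$$f(w)=\frac1n\sum_{i=1}^nf_i(w)\tag{1.2}$$

with convex $f_i:\mathbb R^d\to\mathbb R$. We assume that a minimizer $w_*$ exists, write $P^*=P(w_*)$, and let $R$ bound the distance from the starting point to $w_*$. An $\varepsilon$-solution is a random point $w$ with $\mathbb E[P(w)]-P^*\le\varepsilon$. When $\nabla f_i$ is $L_i$-Lipschitz, $\bar L$ and $L_{\max}$ denote the mean and the maximum of the $L_i$.

For many regularizers the proximal mapping has to be approximated by an inner solver. Schmidt, Le Roux and Bach [19] analyzed the resulting errors for full gradient methods. Wang, Wang and Zhang [21] did so for the variance reduced method of [10, 23]. Their IPSG method needs $\mathcal O((n+L_{\max}/\mu)\log(1/\varepsilon))$ component gradients when $f$ is $\mu$-strongly convex. In the general convex case it needs $\mathcal O(n\log(1/\varepsilon)+L_{\max}/\varepsilon^\tau)$ for an exponent $\tau>1$. Both bounds use tolerances that decay geometrically within each inner loop.

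Acceleration improves these bounds. With exact proximal steps, Katyusha [1] and its successors [12, 16] led to the leading term $\sqrt{n\bar LR^2/\varepsilon}$. Murata and Suzuki [16] reach it with $\mathcal O(\sqrt{\bar LR^2/\varepsilon})$ proximal steps when $\varepsilon$ is small. For a common constant $L$, Song, Jiang and Ma [20] obtain $\mathcal O(n\log\log n+\sqrt{nLR^2/\varepsilon})$, and the second term is necessary [22]. Hien et al. [8] allow inexact steps, with tolerances decaying faster than $s^{-3}$ in epoch $s$. For conic constraints handled by an inner solver, Lu and Xiao [15] obtain $\mathcal O(n\log n+\sqrt{n/\varepsilon})$, again with constants governed by $\bar L$. Both inexact methods solve one subproblem per sampled component.

The mean $\bar L$ overstates the difficulty when the $L_i$ differ. For a quadratic regularizer, Jin, Sidford and Tian [9] obtain $n+\sum_i\sqrt{L_i/(n\mu)}$ times a logarithm of the accuracy and the condition number. Their method stores a vector for each component and uses the square root sampling known from coordinate descent [2]. Regularization carries their bound to the general convex case with an extra logarithmic factor.

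Other work treats different kinds of heterogeneity. Gradient sliding [11, 13] gives separate gradient counts for a sum of two functions. Sums with different Hölder exponents are treated with full gradients in [5], and variance reduction with a common Hölder bound is treated in [18].

We give an inexact method that evaluates $\nabla f_i$

$$\mathcal O\left(\log\log M+\sqrt{\frac{L_iR^2}{n\varepsilon}}\right)\ \text{times for every }i,\qquad M=\mathcal O\left(1+\sqrt{\frac{\bar LR^2}{\varepsilon}}\right),\tag{1.3}$$

in expectation. It solves fewer than $2M$ subproblems, each to a tolerance of order $\varepsilon/\log^2M$. The total number of component gradients is

$$\mathcal O\left(n\log\log n+\frac R{\sqrt{n\varepsilon}}\sum_{i=1}^n\sqrt{L_i}\right).\tag{1.4}$$

The leading term of (1.4) is smaller than $\sqrt{n\bar LR^2/\varepsilon}$ by a factor of up to $\sqrt n$. Compared with the regularized form of [9], we remove the logarithmic factor, allow a general $h$ with inexact steps, and store only $\mathcal O(\log M)$ vectors. The square root term for $f_i$ in (1.3) is necessary even if all other components can be queried for free. The order of $M$ is necessary even if all gradients are free.

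The same method covers nonsmooth and weakly smooth components. Let the subgradients of $f_i$ have modulus of continuity $\omega_i$, allow $N_i$ queries to $f_i$, and let subproblems be solved to tolerance $\delta$. If every $N_i$ exceeds a constant multiple of $\log\log\sum_jN_j$, the minimax error is, up to absolute constants,

$$\delta+\mathcal E,\qquad\mathcal E:=\max_{r_i\ge0,\ \sum_ir_i^2\le R^2}\ \frac1n\sum_{i=1}^n\frac{r_i}{\sqrt{N_i}}\,\omega_i\left(\frac{r_i}{N_i^{3/2}}\right).\tag{1.5}$$

An error of order $\mathcal E$ is already forced when the components act on disjoint blocks of variables. So sharing variables costs only a constant factor, independent of $n$. To our knowledge, (1.3)–(1.5) are new even for exact proximal steps.

Section 2 presents the method and its basic estimates. Sections 3 and 4 treat the strongly convex and the general convex case. Section 5 proves the lower bounds, and Section 6 concludes.

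**Notation** The norm $\|\cdot\|$ is Euclidean. For $x\ge1$, let $\operatorname{llog}x=1+\log_2\log_2(2x)$. We put $\varphi_i=f_i/n$, so that $f=\sum_i\varphi_i$. At a point of nondifferentiability, $\nabla\varphi_i$ is a fixed choice of subgradient. We write

$$D_i(x,y)=\varphi_i(x)-\varphi_i(y)-\langle\nabla\varphi_i(y),x-y\rangle\ge0.$$

The number of queries made to $f_i$ is $T_i$. The constants in our $\mathcal O(\cdot)$ bounds are absolute.

## 2 An inexact Prox-SG method with individual epochs

We first explain how the method accesses $h$. Every subproblem has the form

$$\min_{w\in\mathbb R^d}\ h(w)+\frac1{2\eta}\|w-y\|^2.\tag{2.1}$$

**Definition 2.1** A $\delta$-solution of (2.1) is a point whose objective value exceeds the minimum by at most $\delta$.

An $(\bar\varepsilon,\hat\varepsilon)$-solution in the sense of [21] is an $(\bar\varepsilon+\hat\varepsilon)$-solution, by [21, (2.3)]. Our results therefore cover that criterion, however the tolerance is split. The solver may choose its answer adversarially from the whole history, but it cannot see future random draws.

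**Definition 2.2** Fix $w_0$ and weights $\alpha_1,\dots,\alpha_M>0$. At each step $t$, a *proximal routine* announces a point $\hat z_t$, receives a vector $v_t$, and returns $z_t\in\operatorname{dom}h$. It has *error* $\zeta\ge0$ if, for all inputs and all $u\in\operatorname{dom}h$,

$$\sum_{t=1}^M\alpha_t\big(\langle v_t,z_t-u\rangle+h(z_t)-h(u)\big)+\frac14\sum_{t=1}^M\|z_t-\hat z_t\|^2\le\|u-w_0\|^2+\zeta\sum_{t=1}^M\alpha_t.\tag{2.2}$$

Exact proximal steps with $\hat z_t=z_{t-1}$ and $z_0=w_0$ have error zero. The next lemma provides two inexact routines. The first limits the propagation of errors by a dyadic decomposition, a device familiar from private summation [4]. The second is a form of conditional gradient sliding [14].

**Lemma 2.1** *Let $\delta>0$ and $J=\max\{1,\lceil\log_2M\rceil\}$. Using only $\delta$-solutions of (2.1), one can implement*

(a) *a routine with error $3J^2\delta$ that solves $2M-1$ subproblems;*

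(b) *a routine with error $2\delta$ that solves finitely many subproblems.*

*Proof* (a) For an interval $I$ of steps, let

$$\alpha_I=\sum_{t\in I}\alpha_t,\qquad\Phi_I(u)=\sum_{t\in I}\alpha_t\big(\langle v_t,u\rangle+h(u)\big).$$

Minimizing $\Phi_I+\frac\beta2\|\cdot-c\|^2$ to within $\alpha_I\delta$ amounts to finding a $\delta$-solution of (2.1) with $\eta=\alpha_I/\beta$. Denote the result by $\mathrm{Sol}(I,c,\beta)$. Put $\lambda=1/(2J)$ and define $\mathrm{Run}(I,c,\beta)$ recursively.

- If $I=\{t\}$, announce $\hat z_t=c$, receive $v_t$, and return $z_t=\mathrm{Sol}(I,c,\beta)$.
- Otherwise split $I$ into an earlier part $I'$ and a later part $I''$ whose sizes differ by at most one. Execute $\mathrm{Run}(I',c,\beta)$, compute $c'=\mathrm{Sol}(I',c,\beta)$, and execute $\mathrm{Run}(I'',c',(1-\lambda)\beta)$.

The routine is $\mathrm{Run}(\{1,\dots,M\},w_0,1)$. It solves $2M-1$ subproblems, and every call has $\beta\ge(1-\lambda)^J\ge\frac12$. We claim that each call with $|I|\le2^j$ satisfies

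$$\sum_{t\in I}\Big(\Phi_{\{t\}}(z_t)+\frac14\|z_t-\hat z_t\|^2\Big)\le\min_u\Big\{\Phi_I(u)+\frac\beta2\|u-c\|^2\Big\}+\Big(1+\frac j\lambda\Big)\alpha_I\delta.\tag{2.3}$$

For a singleton this follows from $\beta\ge\frac12$. Otherwise let $Q=\Phi_{I'}+\frac\beta2\|\cdot-c\|^2$. Strong convexity, applied at $\lambda u+(1-\lambda)c'$, gives

$$\min Q\le\lambda Q(u)+(1-\lambda)(\min Q+\alpha_{I'}\delta)-\frac{\beta\lambda(1-\lambda)}2\|u-c'\|^2.$$

Hence

$$\min Q+\frac{(1-\lambda)\beta}2\|u-c'\|^2\le Q(u)+\frac{\alpha_{I'}\delta}\lambda.$$

Add the induction hypotheses for $I'$ and $I''$, bound the second minimum by its value at $u$, and use the last inequality. This proves (2.3). The case $j=J$ gives (2.2), since $1+2J^2\le3J^2$.

(b) Let $\mathcal A=\sum_t\alpha_t$, $H=h+\frac1{2\mathcal A}\|\cdot-w_0\|^2$ and $\hat z_1=w_0$. To describe step $t$, move the origin to $\hat z_t$. Start from $x_1=0$. For $k=1,2,\dots$, let $\xi_k$ minimize $H+\langle v_t+x_k/\alpha_t,\cdot\rangle$ to within $\delta$, and set $x_{k+1}=\frac1k\sum_{j\le k}\xi_j$. Each $\xi_k$ costs one subproblem with $\eta=\mathcal A$. Stop as soon as

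$$\frac1{2k}\sum_{j\le k}\frac1j\|\xi_j-x_j\|^2\le\alpha_t\delta,\tag{2.4}$$

and set $z_t=x_{k+1}$ and $\hat z_{t+1}=\frac1k\sum_{j\le k}x_j$.

To see that the loop stops, let $S(x)$ be the exact minimizer when $x_k=x$. The map $-S$ is monotone and $K$-Lipschitz with $K=\mathcal A/\alpha_t$, and $\|\xi_k-S(x_k)\|\le\sqrt{2\mathcal A\delta}$. With $G=\|S(0)\|+\sqrt{2\mathcal A\delta}$ we get $\langle\xi_k,x_k\rangle\le G\|x_k\|$ and $\|\xi_k\|\le G+K\|x_k\|$. Since $x_{k+1}=x_k+(\xi_k-x_k)/k$, whenever $\|x_k\|\ge2G$ we have

$$\|x_{k+1}\|^2\le\Big(1-\frac1k+\frac{(K+2)^2}{k^2}\Big)\|x_k\|^2.$$

So $x_k$ and $\xi_k$ stay bounded, and the left side of (2.4) tends to zero.

Next, sum the identities

$$j\|x_{j+1}\|^2-(j-1)\|x_j\|^2=2\langle x_j,\xi_j\rangle-\|x_j\|^2+\frac1j\|\xi_j-x_j\|^2$$

over $j\le k$. With (2.4) and Jensen's inequality, this gives

$$\frac1k\sum_{j\le k}\langle x_j,\xi_j\rangle\ge\frac12\|z_t\|^2+\frac12\|\hat z_{t+1}\|^2-\alpha_t\delta.$$

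Averaging the inequalities that define the $\xi_j$, we obtain

$$\begin{aligned}\alpha_t\big(\langle v_t,z_t-u\rangle+H(z_t)-H(u)\big)&\le\langle\hat z_{t+1},u\rangle-\frac1k\sum_{j\le k}\langle x_j,\xi_j\rangle+\alpha_t\delta\\&\le\frac12\|u-\hat z_t\|^2-\frac12\|u-\hat z_{t+1}\|^2-\frac12\|z_t-\hat z_t\|^2+2\alpha_t\delta.\end{aligned}$$

The outer inequality does not depend on the origin. Sum it over $t$, and use $H\ge h$ and $\mathcal AH(u)=\mathcal Ah(u)+\frac12\|u-w_0\|^2$. This gives (2.2). □

We now state the method. For each $i$ separately, the steps $1,\dots,M$ are partitioned into intervals $(s,e]=\{s+1,\dots,e\}$, called the *epochs* of component $i$. The partitions of different components need not be related.

---

**Algorithm 2.1** Inexact Prox-SG method with individual epochs

**Input:** A point $w_0$; numbers $0\le A_0<A_1<\dots<A_M$; a proximal routine for $w_0$ and $\alpha_t=A_t-A_{t-1}$; for each $i$, its epochs and an integer $k_i\ge1$.

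For $t=1,\dots,M$:

1. For each $i$ whose epoch begins with step $t$, choose a reference vector $c_i$. Unless stated otherwise, $c_i=\nabla\varphi_i(w_{t-1})$.
2. Obtain $\hat z_t$ from the routine.
3. For each $i$, with current epoch $(s,e]$ and $a=A_e-A_s$, define
$$B_{i,t}=\frac{A_s(A_e-A_t)}{2a},\qquad y_{i,t}=\frac{A_{t-1}w_{t-1}+\alpha_t\hat z_t-B_{i,t}w_s}{A_t-B_{i,t}},\qquad p_{i,t}=\frac{\alpha_t}{k_ia}.$$
4. Put each $i$ into $\mathcal K_t$ independently with probability $p_{i,t}$, and compute
$$v_t=\sum_{i=1}^nc_i+\sum_{i\in\mathcal K_t}\frac{\nabla\varphi_i(y_{i,t})-c_i}{p_{i,t}}.$$
5. Pass $v_t$ to the routine, obtain $z_t$, and set $w_t=(A_{t-1}w_{t-1}+\alpha_tz_t)/A_t$.

**Output:** $w_M$.

---

A component is sampled $1/k_i$ times per epoch on average. An epoch therefore costs at most $1+2/k_i$ gradients in expectation, even if $c_i$ is recomputed at each use instead of being stored. Both routines of Lemma 2.1 map bounded inputs to bounded outputs, and each $\nabla\varphi_i$ is bounded on bounded sets. By induction, all vectors in the algorithm are bounded random variables.

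Step 3 holds back half of the weight of the snapshot $w_s$ and releases it during the epoch. The release pulls the query point towards the snapshot and pays for the variance, as in Katyusha [1]. At the end of the epoch nothing is held back, so the estimate for each component refers again to the common average $w_e$. This is why estimates for unrelated partitions can be added without loss.

We use two assumptions.

**AS.1** Each $f_i$ is convex and has an $L_i$-Lipschitz gradient, with $L_i>0$.

**AS.2** Each $f_i$ is convex, and there are $\ell_i>0$ and $b_i\ge0$ such that $D_i(x,y)\le\frac{\ell_i}2\|x-y\|^2+b_i$ for all $x,y$.

AS.1 is the assumption of [21]. It implies AS.2 with $\ell_i=L_i/n$ and $b_i=0$, and then $\sum_i\ell_i=\bar L$. AS.2 is the approximate smoothness of [3, 18]. It yields

$$D_i(x,y)\le\frac{\ell_i}{2\theta}\|x-y\|^2+\theta b_i\qquad(0<\theta\le1),\tag{2.5}$$

$$\|\nabla\varphi_i(x)-\nabla\varphi_i(y)\|^2\le2\ell_i\big(D_i(x,y)+b_i\big).\tag{2.6}$$

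Indeed, convexity gives $D_i(x,y)\le\theta D_i(y+(x-y)/\theta,y)$, which proves (2.5). For (2.6), let $g=\nabla\varphi_i(x)-\nabla\varphi_i(y)$ and $x'=x-g/\ell_i$. Then apply AS.2 to the last term in

$$0\le D_i(x',y)=D_i(x,y)-\|g\|^2/\ell_i+D_i(x',x).$$

The following lemma describes one epoch of one component.

**Lemma 2.2** *Assume AS.2. Let $(s,e]$ be an epoch of component $i$, and put $a=A_e-A_s$ and $g_{i,t}=\nabla\varphi_i(y_{i,t})$. For every $u$ and every $\theta\in(0,1]$,*

$$\begin{aligned}A_e\varphi_i(w_e)-A_s\varphi_i(w_s)-a\varphi_i(u)\le{}&\sum_{t=s+1}^e\Big(\alpha_t\langle g_{i,t},z_t-u\rangle+\frac{\ell_i\alpha_t^2}{\theta A_t}\|z_t-\hat z_t\|^2\\&\qquad-\frac{A_s\alpha_t}{4a\ell_i}\|g_{i,t}-\nabla\varphi_i(w_s)\|^2\Big)+A_e\big(1+\theta(e-s)\big)b_i.\end{aligned}$$

*Proof* Drop the index $i$. Put $B_s=A_s/2$ and $W_t=A_t-B_t\in[A_t/2,A_t]$. Let $\rho_t=B_{t-1}-B_t=A_s\alpha_t/(2a)$. Define $x_s=w_s$, and $x_t=(A_tw_t-B_tw_s)/W_t$ for $s<t\le e$. Then

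$$W_t=W_{t-1}+\rho_t+\alpha_t,\qquad W_ty_t=W_{t-1}x_{t-1}+\rho_tw_s+\alpha_t\hat z_t,\qquad x_t-y_t=\frac{\alpha_t}{W_t}(z_t-\hat z_t).$$

Linearize $\varphi$ at $y_t$ and evaluate at $x_{t-1}$, $w_s$ and $u$. This gives

$$W_t\varphi(y_t)\le W_{t-1}\varphi(x_{t-1})+\rho_t\varphi(w_s)+\alpha_t\varphi(u)+\alpha_t\langle g_t,\hat z_t-u\rangle-\rho_tD(w_s,y_t).$$

By (2.5),

$$W_t\varphi(x_t)\le W_t\varphi(y_t)+\alpha_t\langle g_t,z_t-\hat z_t\rangle+\frac{\ell\alpha_t^2}{\theta A_t}\|z_t-\hat z_t\|^2+A_t\theta b.$$

Add these inequalities, bound $D(w_s,y_t)$ from below by (2.6), and sum over $t$. The claim follows from $W_e=A_e$, $x_e=w_e$ and $W_s=\sum_t\rho_t=A_s/2$. □

Call an epoch $(s,e]$ of component $i$ *admissible* if

$$16k_i\ell_i(A_e-A_s)^2\le A_s,\qquad\text{or}\qquad e=s+1\ \text{and}\ k_i=1.\tag{2.7}$$

**Lemma 2.3** *Assume AS.2. Suppose that the routine has error $\zeta$, that all epochs are admissible, and that $\theta_1,\dots,\theta_n\in(0,1]$ satisfy*

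$$\frac{\alpha_t^2}{A_t}\sum_{i=1}^n\frac{\ell_i}{\theta_i}\le\frac18\qquad\text{for all }t.\tag{2.8}$$

*If component $i$ has $m_i$ epochs, then*

$$\begin{aligned}\mathbb E[P(w_M)]-P^*\le{}&\frac{A_0(P(w_0)-P^*)+\|w_0-w_*\|^2}{A_M}+\zeta+\sum_{i=1}^n(m_i+\theta_iM)b_i\\&+\frac4{A_M}\sum_{i=1}^n\sum_{(s,e]}k_i(A_e-A_s)^2\,\mathbb E\|\nabla\varphi_i(w_s)-c_i\|^2.\end{aligned}\tag{2.9}$$

*The inner sum runs over the epochs of component $i$, each with its own $c_i$. The term containing $A_0$ is omitted when $A_0=0$.*

*Proof* Sum Lemma 2.2, with $u=w_*$ and $\theta=\theta_i$, over all epochs of all components. Add $A_Mh(w_M)\le A_0h(w_0)+\sum_t\alpha_th(z_t)$, and apply (2.2) and (2.8). With $g_t=\sum_ig_{i,t}$, we obtain

$$\begin{aligned}A_M(P(w_M)-P^*)\le{}&A_0(P(w_0)-P^*)+\|w_0-w_*\|^2+A_M\Big(\zeta+\sum_i(m_i+\theta_iM)b_i\Big)\\&+\sum_t\Big(\alpha_t\langle g_t-v_t,z_t-w_*\rangle-\frac18\|z_t-\hat z_t\|^2-\sum_i\frac{A_s\alpha_t}{4a\ell_i}\|g_{i,t}-\nabla\varphi_i(w_s)\|^2\Big).\end{aligned}$$

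Here $s$ and $a$ belong to the epoch of $i$ that contains $t$. By Young's inequality,

$$\alpha_t\langle g_t-v_t,z_t-w_*\rangle-\frac18\|z_t-\hat z_t\|^2\le\alpha_t\langle g_t-v_t,\hat z_t-w_*\rangle+2\alpha_t^2\|g_t-v_t\|^2.$$

Condition on the history before $\mathcal K_t$ is drawn. Then $\hat z_t$, $g_{i,t}$ and $c_i$ are fixed and $v_t$ has mean $g_t$, so the first term on the right has mean zero. By independence, the second has mean

$$\sum_i2\alpha_t^2\big(p_{i,t}^{-1}-1\big)\|g_{i,t}-c_i\|^2.$$

In the second case of (2.7), the $i$-th summand vanishes. In the first case it is at most

$$4k_ia\alpha_t\|g_{i,t}-\nabla\varphi_i(w_s)\|^2+4k_ia\alpha_t\|\nabla\varphi_i(w_s)-c_i\|^2.$$

Since $4k_ia\le A_s/(4a\ell_i)$, the first part is absorbed by the negative term above. Summing the second part over each epoch gives (2.9). □

## 3 Convergence in the strongly convex case

In this section AS.1 holds, $\ell_i=L_i/n$, and

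$$P(w)-P^*\ge\frac\mu2\|w-w_*\|^2\quad\text{for all }w,\tag{3.1}$$

where $0<\mu\le\bar L$. This includes the setting of [21], in which $f$ is $\mu$-strongly convex. Let $\Delta\ge P(\tilde w_0)-P^*$ be finite.

We restart Algorithm 2.1. Stage $r=0,1,\dots$ starts from $\tilde w_r$ and outputs $\tilde w_{r+1}$, using

$$t_0=\Big\lceil6\sqrt{\bar L/\mu}\Big\rceil,\qquad M=3t_0,\qquad A_t=\frac1\mu\Big(1+\frac t{t_0}\Big)^2.$$

Components are of two kinds.

- Component $i$ is *heavy* if $\ell_i>2^{-15}\mu$. Then $k_i=1$. Its epochs have length $\max\{1,\lfloor t_0\sqrt{\mu/\ell_i}/32\rfloor\}$, except that the last may be shorter.
- Otherwise it is *light*, and $k_i\ge2$ is the largest integer with $\ell_i\le2^{-11}4^{-k_i}\mu$. The whole stage is one epoch. Its reference vector is $c_i=\nabla\varphi_i(\tilde w_{r'})$ with $r'=k_i\lfloor r/k_i\rfloor$, so it is renewed only once in $k_i$ stages.

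**Theorem 3.1** *Assume AS.1 and (3.1). If the routine of stage $r$ has error at most $2^{-r}\Delta/8$, then*

$$\mathbb E[P(\tilde w_r)]-P^*\le2^{-r}\Delta\qquad\text{for all }r\ge0.$$

*Proof* We have $\alpha_t^2/A_t\le4/(\mu t_0^2)\le1/(9\bar L)$, so (2.8) holds with $\theta_i=1$. Also $\alpha_t\le8/(\mu t_0)$ and $A_s\ge1/\mu$. A heavy epoch with more than one step has $A_e-A_s\le1/(4\sqrt{\mu\ell_i})$, so it is admissible. A light epoch has $A_e-A_s=15/\mu$. It is admissible because $3600\cdot2^{-11}k4^{-k}\le1$ for $k\ge2$.

Suppose the claim holds up to index $r$, and apply Lemma 2.3 to stage $r$, conditionally on the earlier stages. Since $A_0=1/\mu$ and $A_M=16/\mu$, inequality (3.1) bounds the expectation of the first term of (2.9) by $\frac3{16}2^{-r}\Delta$.

Only light components contribute to the last term. By (2.6),

$$\|\nabla\varphi_i(\tilde w_r)-\nabla\varphi_i(\tilde w_{r'})\|^2\le4\ell_i\big(D_i(\tilde w_r,w_*)+D_i(\tilde w_{r'},w_*)\big).$$

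As in [23], the inclusion $-\nabla f(w_*)\in\partial h(w_*)$ gives $\sum_iD_i(w,w_*)\le P(w)-P^*$. All light components with $k_i=k$ share the same $r'\ge r-k+1$. Their expected contribution is therefore at most

$$\frac{225k}{4\mu}\cdot4\cdot2^{-11}4^{-k}\mu\cdot(1+2^{k-1})2^{-r}\Delta\le\frac{225}{2048}\,k2^{-k}\,2^{-r}\Delta.$$

Since $\sum_{k\ge2}k2^{-k}=\frac32$, these contributions total at most $\frac3{16}2^{-r}\Delta$. The induction closes because $\frac3{16}+\frac3{16}+\frac18=\frac12$. □

**Corollary 3.2** *Assume AS.1 and (3.1), and let $\varepsilon\le\Delta/2$. After $N=\lceil\log_2(\Delta/\varepsilon)\rceil$ stages, the method of Theorem 3.1 returns an $\varepsilon$-solution, and*

$$\mathbb E[T_i]=\mathcal O\left(1+\frac{\log(\Delta/\varepsilon)}{\log\big(1+\sqrt{n\mu/L_i}\big)}\right)\qquad\text{for every }i.\tag{3.2}$$

*With routine (a), it solves $\mathcal O(\sqrt{\bar L/\mu}\log(\Delta/\varepsilon))$ subproblems, and the fixed tolerance $\varepsilon/(24J^2)$ suffices. With routine (b), the tolerance $\varepsilon/16$ suffices.*

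*Proof* The tolerances suffice because $2^{-r}\Delta\ge\varepsilon$ for $r<N$. Routine (a) solves $2M-1$ subproblems per stage.

A heavy component has at most $1+192\sqrt{\ell_i/\mu}=\mathcal O(\sqrt{\ell_i/\mu})$ epochs per stage. This gives (3.2), since $\log(1+x)\le x$. A light component costs at most $\lceil N/k_i\rceil+2N/k_i$ gradients in expectation. Maximality of $k_i$ gives $\log_2(1+\sqrt{\mu/\ell_i})\le k_i+8\le5k_i$, and (3.2) follows again. □

*Remark 3.1* Summing (3.2) gives at most $\mathcal O\big((n+\sum_i\sqrt{L_i/(n\mu)})\log(\Delta/\varepsilon)\big)$, in place of the bound $\mathcal O((n+L_{\max}/\mu)\log(1/\varepsilon))$ of [21]. For equal $L_i\ll n\mu$, the logarithm in the denominator of (3.2) is the speedup found by Hannah et al. [7]. Here every light component gains this speedup, however ill-conditioned the others are.

## 4 Convergence in the general convex case

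We now drop (3.1) and run Algorithm 2.1 once. Given $M\ge1$ and $\theta_i\in(0,1]$, set

$$\hat L=\sum_{i=1}^n\frac{\ell_i}{\theta_i},\qquad A_t=\frac{t^2}{144\hat L},\qquad k_i=1.\tag{4.1}$$

Let $q_i\ge1$ be the largest power of two not exceeding $\min\{M,(\hat L/\ell_i)^{1/2}\}$. The first epoch of every component is $\{1\}$. An epoch of component $i$ that ends at $s<M$ is followed by $(s,e]$, where

$$e=\min\big\{s+\lfloor\sqrt{q_is}\rfloor,\ s+q_i,\ M\big\}.\tag{4.2}$$

The initial square root growth is adapted from the weight recursion of [20].

**Theorem 4.1** *Assume AS.2, use (4.1)–(4.2), and let the routine have error $\zeta$. Then*

$$\mathbb E[P(w_M)]-P^*\le\frac{144\hat LR^2}{M^2}+\zeta+\sum_{i=1}^n(m_i+\theta_iM)b_i.\tag{4.3}$$

*Moreover $\mathbb E[T_i]\le3m_i$, where the number of epochs satisfies*

$$m_i\le4+\operatorname{llog}M+2M\sqrt{\ell_i/\hat L}.\tag{4.4}$$

*Proof* Since $\alpha_t^2/A_t\le1/(36\hat L)$, condition (2.8) holds. The first epoch is admissible because it has one step. For a later epoch, (4.2) gives $e^2-s^2=2s(e-s)+(e-s)^2\le3q_is$. Hence

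$$16\ell_i(A_e-A_s)^2\le\frac{\ell_iq_i^2}{\hat L}A_s\le A_s.$$

Lemma 2.3 now gives (4.3), since the last term of (2.9) vanishes.

It remains to count epochs. We may ignore the truncation at $M$ in (4.2). While $1\le s<q_i$, we have $e\ge\sqrt{q_is}$ and $e\ge2s$. So $j$ epochs after the first, the endpoint is at least $q_i^{1-2^{-j}}$. This is at least $q_i/2$ for $j=\lceil\log_2\log_2(2q_i)\rceil\le\operatorname{llog}M$. One more epoch reaches $q_i$, and at most $M/q_i$ epochs remain. Finally $M/q_i\le2+2M(\ell_i/\hat L)^{1/2}$. □

We first apply the theorem in the setting of [21].

**Corollary 4.2** *Assume AS.1. Take $\ell_i=L_i/n$, $\theta_i=1$ and $M=\lceil17\sqrt{\bar LR^2/\varepsilon}\rceil$. Use either routine (a), which solves $2M-1$ subproblems, with tolerance $\varepsilon/(6J^2)$, or routine (b) with tolerance $\varepsilon/4$. Then $w_M$ is an $\varepsilon$-solution, and*

$$\mathbb E[T_i]\le18+3\operatorname{llog}M+102\sqrt{\frac{L_iR^2}{n\varepsilon}}\qquad\text{for every }i.\tag{4.5}$$

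*Consequently,*

$$\sum_{i=1}^n\mathbb E[T_i]=\mathcal O\left(n\operatorname{llog}n+\frac R{\sqrt{n\varepsilon}}\sum_{i=1}^n\sqrt{L_i}\right).\tag{4.6}$$

*Proof* Here $\hat L=\bar L$, $b_i=0$ and $\zeta\le\varepsilon/2$. Theorem 4.1 gives the accuracy and (4.5).

If $M\le n^2$, then $\operatorname{llog}M=\mathcal O(\operatorname{llog}n)$. Otherwise $n\operatorname{llog}M\le\sqrt M\operatorname{llog}M=\mathcal O(M)$. This is absorbed in (4.6), because $\sqrt{\bar L}\le\sum_i\sqrt{L_i/n}$. □

*Remark 4.1* Components with the same $q_i$ have the same epochs. Each such group needs one snapshot and the sum of its reference vectors. Routine (a) keeps $\mathcal O(1)$ vectors per level of recursion. The method therefore stores $\mathcal O(J)$ vectors of length $d$.

We next remove the smoothness assumption. A *modulus* is a concave nondecreasing function $\omega:(0,\infty)\to(0,\infty)$. It satisfies

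$$\omega(\lambda t)\le\lambda\omega(t)\qquad(\lambda\ge1).\tag{4.7}$$

A convex function *has modulus* $\omega$ if $\|g-g'\|\le\omega(\|x-x'\|)$ for all subgradients $g,g'$ at distinct points $x,x'$. Smooth, Hölder smooth and Lipschitz functions are all covered. In (1.5), a term with $r_i=0$ is read as zero.

**Theorem 4.3** *Let each $f_i$ be convex with modulus $\omega_i$. Let $N_1,\dots,N_n$ be integers with sum $M$ and $N_i\ge\operatorname{llog}M$, and define $\mathcal E$ by (1.5). Use (4.1)–(4.2) with $\ell_i=2\mathcal EN_i^2/R^2$ and $\theta_i=N_i/M$, and a routine with error $\zeta$. Then*

$$\mathbb E[P(w_M)]-P^*\le296\,\mathcal E+\zeta,\qquad\mathbb E[T_i]\le21N_i\quad\text{for every }i.$$

*Proof* Let

$$F_i(r)=\frac r{n\sqrt{N_i}}\,\omega_i\Big(\frac r{N_i^{3/2}}\Big).$$

By (4.7), $F_i(\lambda r)\le\lambda^2F_i(r)$ for $\lambda\ge1$. Scaling an arbitrary nonnegative vector $(r_i)$ into the ball of radius $R$ therefore gives

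$$\sum_iF_i(r_i)\le\mathcal E+\frac{\mathcal E}{R^2}\sum_ir_i^2.$$

So the numbers $\beta_i=\sup_{r\ge0}\{F_i(r)-\mathcal Er^2/R^2\}\ge0$ satisfy $\sum_i\beta_i\le\mathcal E$. For $t=\|x-y\|>0$,

$$D_i(x,y)\le\frac{t\,\omega_i(t)}n=\frac{F_i(N_i^{3/2}t)}{N_i}\le\frac{\ell_i}2t^2+\frac{\beta_i}{N_i}.$$

Thus AS.2 holds with $b_i=\beta_i/N_i$.

We have $\hat L=2\mathcal EM^2/R^2$, so (4.4) gives $m_i\le4+\operatorname{llog}M+2N_i\le7N_i$. The first term of (4.3) equals $288\mathcal E$, and the last is at most $8\sum_i\beta_i\le8\mathcal E$. □

*Remark 4.2* For smooth components, $\mathcal E=R^2\max_iL_i/(nN_i^2)$. For constant moduli $\omega_i=G_i$, it is $\frac Rn(\sum_iG_i^2/N_i)^{1/2}$.

Now let $\omega_i(t)=H_it^\nu$ with $0\le\nu\le1$, and put $\tilde H=(\frac1n\sum_iH_i^{1/(1+\nu)})^{1+\nu}$. Suppose $N_i$ is at least a share of $T$ proportional to $H_i^{1/(1+\nu)}$. Hölder's inequality then gives $\mathcal E\le n^\nu\tilde HR^{1+\nu}T^{-(1+3\nu)/2}$. The total complexity is

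$$\mathcal O\Big(n\operatorname{llog}n+\big(n^\nu\tilde HR^{1+\nu}/\varepsilon\big)^{2/(1+3\nu)}\Big).$$

The corresponding bound in [18] has $\max_iH_i$ in place of $\tilde H$, although that method does not need to know the constants.

## 5 Lower complexity bounds

In this section a *method* is any randomized procedure, defined in every dimension, that starts from $w_0=0$. It adaptively queries pairs $(i,x)$, receives $f_i(x)$ and $\nabla f_i(x)$, stops almost surely, and outputs a point $\hat w$. Its queries need not be bounded or lie in any span. Unless stated otherwise, it knows $h$ completely.

The hard instances place the components on disjoint blocks of variables. We therefore need lower bounds for a single function. These are essentially classical: we use the smoothed maximum of [6], the quadratic chain of [17], and the random directions of [22]. A proof is included to cover unbounded queries and random running times.

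**Lemma 5.1** *Let $K\ge1$ be an integer. In each case below there is, in a sufficiently large dimension, a random differentiable convex function $\psi$ with the stated properties such that every method satisfies*

$$\Pr\big(\text{fewer than }K\text{ queries are made, and }\psi(\hat w)-\min\psi<\Gamma\big)\le\tfrac18.$$

(a) *Given a modulus $\omega$ and $r>0$, the function $\psi$ has modulus $\omega$ and a minimizer of norm at most $r$, and*

$$\Gamma=\frac r{252\sqrt K}\,\omega\Big(\frac r{K^{3/2}}\Big).$$

(b) *Given $\ell,\mu,\Delta>0$, the function $\psi-\frac\mu2\|\cdot\|^2$ is convex with $\ell$-Lipschitz gradient, $\psi(0)-\min\psi\le\Delta$, and*

$$\Gamma=\frac\Delta5\big(1+2\sqrt{\mu/\ell}\big)^{-4K}.$$

*Proof* Fix a unit vector $u_0$. Let $u_1,\dots,u_{K'}$, with $K'\ge K$, be uniformly random orthonormal vectors orthogonal to $u_0$. Write $x_j=\langle u_j,x\rangle$.

Suppose a vector $p$ with $\|p\|\le\varrho$ depends only on $u_1,\dots,u_l$ and the random seed of the method. Chebyshev's inequality gives, for $j>l$,

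$$\Pr\big(|\langle u_j,p\rangle|>\sigma\big)\le\frac{\varrho^2}{\sigma^2(d-K'-1)}.\tag{5.1}$$

In both constructions we consider a *truncated run*. Its $k$-th query, for $k<K$, is answered by a truncation of $\psi$ that involves only $u_0,\dots,u_k$. The run is halted if a $K$-th query is made. Its $k$-th query depends only on $u_1,\dots,u_{k-1}$ and the seed. Its output, if there is one, depends only on $u_1,\dots,u_{K-1}$ and the seed.

We show that, outside finitely many events of the form (5.1), the truncated run agrees with the true run and its output has gap at least $\Gamma$. The number of these events and the parameters $\varrho,\sigma,K'$ do not depend on $d$. Taking $d$ large then proves the lemma.

(a) Let $K'=K$, $\sigma=r/(42K^{3/2})$, $\varrho=r+2\sigma$, and

$$g(x)=\max\Big\{2\|x\|-r,\ \max_{1\le j\le K}\big(x_j-7(j-1)\sigma\big)\Big\}.$$

Let $g_\sigma(x)=\min_y\{g(y)+\|y-x\|^2/(2\sigma)\}$ and $\psi=\frac14\omega(4\sigma)g_\sigma$. Since $g$ is $2$-Lipschitz,

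$$\|\nabla g_\sigma(x)-\nabla g_\sigma(x')\|\le\min\{4,\|x-x'\|/\sigma\}.$$

So $\psi$ has modulus $\omega$, by (4.7). Evaluating $g$ at $-\frac r{3\sqrt K}\sum_{j=1}^Ku_j$ gives $\min g_\sigma=\min g\le-r/(3\sqrt K)$. In particular, the minimizers have norm at most $r/2$.

The $k$-th truncation omits the affine pieces with $j>k$. For $g$ and for each truncation, the minimizing $y$ lies in the ball of radius $2\sigma$ about $x$. If $\|x\|>\varrho$, the radial piece dominates on this ball. If $|x_j|\le\sigma$ for all $j\ge k$, the $k$-th affine piece dominates the later ones on it. In either case the truncated answer is the true answer.

Finally, an output with $\|x\|>\varrho$ or $|x_K|\le\sigma$ satisfies $g_\sigma(x)\ge-7K\sigma=-r/(6\sqrt K)$. Its gap is at least $r\omega(4\sigma)/(24\sqrt K)$, which is at least $\Gamma$ by (4.7).

(b) Define $q\in(0,1)$ by $\ell(1-q)^2=4\mu q$. Then $q^{-1/2}\le1+2\sqrt{\mu/\ell}$. Define $\xi>0$ by $\mu\xi^2=(1-q)\Delta$, and let $\mathcal B$ be the ball of radius $\varrho=3\sqrt{\Delta/\mu}$ about the origin. Put

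$$C_{\rm odd}=\{x\in\mathcal B:\ x_{j-1}-x_j\le2\sigma\ \text{for all odd }j\in[1,K']\},$$

and define $C_{\rm even}$ in the same way. Let

$$\psi(x)=\frac\ell4\operatorname{dist}^2(x,C_{\rm odd})+\frac\ell4\operatorname{dist}^2(x,C_{\rm even})-\frac{\mu\xi}{1-q}x_0+\frac\mu2\|x\|^2.$$

This function has the required convexity and smoothness. Halfspaces of the same parity have orthogonal normals. Their intersection contains the origin, so projection onto it does not increase the norm. On $\mathcal B$, the two distance terms therefore add up to $\frac\ell8\sum_j[x_{j-1}-x_j-2\sigma]_+^2$.

Consider $\bar x=\xi\sum_{j=0}^{K'}q^ju_j$, which has norm at most $\sqrt{\Delta/\mu}$. For $\sigma=0$, the definition of $q$ shows that $\nabla\psi(\bar x)$ is a multiple of $u_{K'}$. As $K'\to\infty$, this gradient tends to zero and $\psi(\bar x)\to-\Delta/2$. Also

$$\frac\mu2\sum_{j=K}^\infty\xi^2q^{2j}=\frac{\Delta q^{2K}}{2(1+q)}\ge\frac\Delta4q^{2K}.$$

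Choose $K'$ large and then $\sigma>0$ small. By strong convexity, the minimizer of $\psi$ is then as close to $\bar x$ as we wish, and $\psi(0)-\min\psi\le\Delta$. Every $x$ with $|x_j|\le\sigma$ for all $j\ge K$ then has gap at least $\frac\Delta5q^{2K}\ge\Gamma$. Every $x\notin\mathcal B$ has gap at least $\Delta$, because the minimizer has norm at most $\sqrt{2\Delta/\mu}$.

The $k$-th truncation omits the halfspaces with $j>k$. Its answer is correct if the two truncated projections satisfy the omitted constraints. Both projections lie in $\mathcal B$. The one with the parity of $k$ depends only on $u_1,\dots,u_k$, and its omitted constraints involve only directions $u_j$ with $j>k$. The other depends only on $u_1,\dots,u_{k-1}$, and its omitted constraints involve only directions with $j\ge k$. So all omitted constraints hold outside events of the form (5.1). □

**Theorem 5.1** *There is an absolute constant $c>0$ with the following properties. Fix $L_1,\dots,L_n>0$ and arbitrary prices $\pi_1,\dots,\pi_n\ge0$.*

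(1) *Suppose a method returns an $\varepsilon$-solution on every instance satisfying AS.1 with $\|w_*\|\le R$. Then on some such instance,*

$$\sum_i\pi_i\mathbb E[T_i]\ge c\sum_i\pi_i\left(1+\sqrt{\frac{L_iR^2}{n\varepsilon}}\right).$$

(2) *Let $\mu\le\bar L/2$ and $\varepsilon\le\Delta/400$. Suppose a method returns an $\varepsilon$-solution on every instance satisfying AS.1 in which $f$ is $\mu$-strongly convex and $P(0)-P^*\le\Delta$. Then on some such instance,*

$$\sum_i\pi_i\mathbb E[T_i]\ge c\sum_i\pi_i\left(1+\frac{\log(\Delta/\varepsilon)}{\log(1+\sqrt{n\mu/L_i})}\right).$$

(3) *Suppose a method as in (1) knows every $f_i$, but accesses $h$ only through exact solutions of (2.1). Then on some instance it solves at least $\frac58\lfloor\frac1{16}\sqrt{\bar LR^2/\varepsilon}\rfloor$ subproblems in expectation.*

*Proof* Split the variable into blocks, $w=(w^1,\dots,w^n)$. Take $h=0$ and $P(w)=\sum_i\psi_i(w^i)$, where the $\psi_i$ are independent functions from Lemma 5.1 with parameters $K_i$ and gaps $\Gamma_i$. The components will be chosen so that $f_i$ involves no $\psi_j$ with $j\ne i$. Conditioning on those functions and applying the lemma to block $i$ gives

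$$\mathbb E[P(\hat w)-P^*]\ge\sum_i\Gamma_i\Big(\Pr(T_i<K_i)-\frac18\Big).\tag{5.2}$$

In cases (1) and (2), respectively, set

$$K_i=\left\lfloor\frac1{32}\sqrt{\frac{L_iR^2}{n\varepsilon}}\right\rfloor,\qquad K_i=\left\lfloor\frac{\log(\Delta/\varepsilon)}{24\log(1+\sqrt{n\mu/L_i})}\right\rfloor.$$

Suppose that $Z=\sum_i\pi_iK_i>0$, and let $\rho_i=\pi_iK_i/Z$. A block with $\rho_i=0$ is left out of (5.2). It gets $\psi_i=0$ in case (1) and $\psi_i=\frac\mu2\|\cdot\|^2$ in case (2).

In case (1), use Lemma 5.1(a) with $\omega(t)=L_it/n$ and $r^2=\rho_iR^2$, and put $f_i(w)=n\psi_i(w^i)$. In case (2), use Lemma 5.1(b) with $\ell=L_i/(2n)$ and initial gap $\rho_i\Delta$, and put

$$f_i(w)=n\Big(\psi_i(w^i)-\frac\mu2\|w^i\|^2\Big)+\frac{\mu L_i}{2\bar L}\|w\|^2.$$

These instances belong to the stated classes. In case (1), $\Gamma_i\ge\frac{1024}{252}\rho_i\varepsilon$. In case (2), the inequality $1+2\sqrt2x\le(1+x)^3$ gives $\Gamma_i\ge\frac15\rho_i\sqrt{\Delta\varepsilon}$. So $\Gamma_i\ge4\rho_i\varepsilon$ in both cases, and (5.2) yields $\sum_i\rho_i\Pr(T_i<K_i)\le\frac38$. Hence the expected cost is at least $\frac58Z$ on some instance.

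Next we show that the expected cost is at least $\frac12\sum_i\pi_i$ on a one-dimensional base instance. In case (1), let all $f_j=0$ and let $h$ be the indicator of $[-R,R]$. In case (2), let $f_j=\mu L_jw^2/(2\bar L)$ and $h=0$. Perturb the base instance by adding $\pm n\gamma w$ to one component $f_i$, with $\gamma=2\varepsilon/R$ or $\gamma=2\sqrt{\mu\varepsilon}$, respectively. Both perturbed instances are in the class, and at every point the average of their gaps is at least $2\varepsilon$.

A run on the base instance that never queries $f_i$ is unchanged by the perturbation. Such runs therefore have probability at most $\frac12$, for each $i$. Taking the larger of the two cost bounds proves (1) and (2).

For (3), let $K=\lfloor\frac1{16}\sqrt{\bar LR^2/\varepsilon}\rfloor$, which we may assume is at least one. Put $\xi=R/\sqrt{2K+2}$ and $\sigma=\xi/(4K+2)$. Take the sets in the proof of Lemma 5.1(b) with $K'=K$ and $\varrho=R$. For $w=(x,x')$, let $f_i(w)=\frac{L_i}4\|x-x'\|^2$, and let $h$ be the indicator of

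$$C_{\rm odd}\times\{x'\in C_{\rm even}:x_0'\ge\xi\}.$$

The point with $x=x'=\xi\sum_{j=0}^Ku_j$ has norm $R$ and value zero.

A subproblem consists of two projections, so the truncation argument of Lemma 5.1(b) applies. Outside an event of probability $\frac18$, an output produced after fewer than $K$ subproblems is either infeasible or satisfies $|x_K|,|x_K'|\le\sigma$. For a feasible output of the latter kind, following the constraints alternately in $x$ and $x'$ gives

$$\xi\le\sum_{j=0}^{K-1}|x_j-x_j'|+(2K+1)\sigma.$$

Thus $\|x-x'\|^2\ge\xi^2/(4K)$, and the gap is at least $\bar LR^2/(64K^2)\ge4\varepsilon$. So at least $K$ subproblems are solved with probability at least $\frac58$. □

*Remark 5.1* Equal prices give the lower bound for the total count. A single nonzero price shows that the count for one component cannot be reduced by spending more on the others. Hence, for every price vector, (3.2) is optimal in the range of part (2), and (4.5) is optimal up to its $\operatorname{llog}M$ term.

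We finally prove the minimax formula (1.5).

**Theorem 5.2** *Fix moduli $\omega_i$, numbers $R,\delta>0$, and integers $N_i\ge42\operatorname{llog}(\sum_jN_j)$. Consider the instances in which $f_i$ has modulus $\omega_i$ and $\|w_*\|\le R$. Consider the methods that access $h$ only through $\delta$-solutions of (2.1) and satisfy $\mathbb E[T_i]\le N_i$ for all $i$ on every instance. The smallest worst-case value of $\mathbb E[P(\hat w)]-P^*$ lies between two positive absolute constants times $\delta+\mathcal E$.*

*Proof* By (4.7), dividing each $N_i$ by a factor between $1$ and $\lambda$ multiplies each term of (1.5) by at most $\lambda^2$. The upper bound follows from Theorem 4.3 with routine (b) and the integers $\lfloor N_i/21\rfloor\ge N_i/42$.

For the lower bound, let $(r_i)$ attain the maximum in (1.5). For $r_i>0$, take $\psi_i$ from Lemma 5.1(a) with modulus $\omega_i/n$, radius $r_i$ and $K_i=2N_i$. For $r_i=0$, take $\psi_i=0$. Put $f_i(w)=n\psi_i(w^i)$ and $h=0$. Markov's inequality gives $\Pr(T_i<K_i)\ge\frac12$. By (5.2), the expected gap is at least $\frac38\cdot\frac1{252}\cdot\frac14\,\mathcal E$.

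Now let $d=1$ and all $f_i=0$. Let $h_\pm(w)=\pm\delta w/(2R)$ on $[-R,R]$, and $+\infty$ elsewhere. For either sign, the projection of $y$ onto $[-R,R]$ is a $\delta$-solution of (2.1). A solver that returns it reveals nothing about the sign. At every point the average of the two gaps is at least $\delta/2$. The larger of the two lower bounds is at least a constant times $\delta+\mathcal E$. □

## 6 Conclusion

Giving each component its own epochs leads to an inexact proximal stochastic gradient method whose gradient counts are optimal for all components at once. In the strongly convex case this holds up to a constant factor. In the general convex case there is also an additive doubly logarithmic term, which our lower bounds do not address. The geometrically decreasing tolerances of [21] are replaced by a fixed one, and the analysis extends to arbitrary moduli of smoothness.

The method needs the constants $L_i$, or the moduli $\omega_i$, as input. The optimal number of subproblems is obtained with a tolerance that is smaller than $\varepsilon$ by a squared logarithm, whereas the tolerance $\varepsilon/4$ is obtained with more subproblems. Some subproblems have proximal parameters as large as order $R^2/\varepsilon$ and may be harder for a particular inner solver. We have not studied that cost or tested the method numerically.
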